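\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\di}{\mathrm{d}}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\W}{\mathsf W}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\m}{\mathsf m}

\title{A Short Proof of the Law of Large Numbers for Variational Training of Bayesian two-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the law of large numbers of Descours, Huix, Guillin, Michel, Moulines and Nectoux for Bayesian two-layer neural networks trained by variational inference. One argument covers (i) the idealized scheme, (ii) \emph{Bayes-by-Backprop} and (iii) \emph{Minimal-VI}, under the original assumptions, and includes existence and uniqueness for the limit equation. We couple the initial empirical measure with its limit and let the training carry this coupling forward. Convergence then follows from one application of Doob's inequality and one of Gronwall's lemma. The proof uses no tightness, no moment estimate on the parameters and no auxiliary particle system. It also gives a rate of convergence.
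\end{abstract}

\section{Introduction}

Bayesian neural networks (BNN) attach an uncertainty to their predictions by treating the weights as random. Their posterior is rarely computable, and variational inference replaces it with a parametric law fitted by stochastic gradient descent (SGD) on the evidence lower bound (ELBO); see \cite{blundell}. For a two-layer network with $N$ neurons, \cite{huix} proposed to divide the Kullback-Leibler (KL) term of the ELBO by $N$, so that the prior does not take over as the width grows.

\cite{lln} justified this scaling by a law of large numbers (LLN). For three SGD schemes, the trajectory of the empirical measure of the parameters converges to the unique solution of one and the same nonlinear equation. Their proof is by compactness. It takes some twenty auxiliary statements and is carried out twice, for bounded and for unbounded parameters. The third scheme is left to a repetition of the second argument.

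The purpose of this paper is to obtain all of these results from a direct estimate. Our contributions are as follows.
\begin{itemize}
\item We prove the LLN for the three schemes at once, in every Wasserstein space and with the original uniqueness class (Theorem~\ref{thm} and Corollary~\ref{cor}). The proof relies only on textbook facts about martingales and ordinary differential equations (ODE).
\item We show that the growth of the parameters never has to be estimated. The only term of the update that grows with them is the KL gradient. It is Lipschitz, and it is computed exactly, so it is absent from the noise.
\item We bound the error along the whole trajectory by the sampling error at time zero plus an explicit remainder. For the Wasserstein orders considered by \cite{lln}, the resulting rate cannot be improved under their assumptions.
\end{itemize}
Section~\ref{sec:setting} describes the model and the algorithms. Section~\ref{sec:lln} states the LLN and compares its proof with the earlier methods. Section~\ref{sec:ideal} specializes it to the idealized scheme. Complete proofs are in the appendix.

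\paragraph{Related works.}
The compactness method of \cite{lln} follows \cite{sirignano} and \cite{dgmn}. We know of no other proof of their theorem, which is the starting point of the central limit theorem of \cite{clt} and of the convolutional schemes of \cite{sidali}. For non-Bayesian networks, the usual shorter route is the synchronous coupling of \cite{sznitman}, which compares the neurons with $N$ independent copies of a nonlinear process; see \cite{mei18,mei19,debortoli} and, for time-uniform bounds under contractivity, \cite{gns}. Stochastic Euler schemes for dissipative evolutions of measures are studied by \cite{css}.

The ideas we use are classical. Transporting an optimal coupling of the initial data is due to \cite{dobrushin}. Treating the noise as a fixed additive input goes back to \cite{tanaka} and was developed by \cite{coghi}, whose Theorem~7 is the closest relative of our Proposition~\ref{pr.stab}. Reading SGD as a perturbed Euler scheme is the ODE method of stochastic approximation \citep{benaim}. The construction of mean-field characteristics in a Banach space of maps can be found in \cite{golse}, and the use of transported test functions for uniqueness in \citet[Section 8.1]{ags}. What we add is the reduction of the variational LLN to these ideas. The versions that we need are proved below.

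\section{Variational inference in BNN: setting and SGD schemes}
\label{sec:setting}

\subsection{The regularized Evidence Lower Bound}

\textbf{Setting}. We keep the model and most of the notation of \cite{lln}. Inputs lie in $\mathsf X\subset\R^n$ and outputs in $\mathsf Y\subset\R$. The network with weights $w^1,\dots,w^N\in\R^d$ and activation $s$ is $x\mapsto\frac1N\sum_i s(w^i,x)$. Under the variational law the weights are independent and $w^i$ has density $q^1_{\theta^i}$. Here, for $\theta=(m,\rho)\in\R^{d+1}$, $q^1_\theta$ is the density of $\mathcal N(m,g(\rho)^2I_d)$ and $g(\rho)=\log(1+e^\rho)$. This law is represented as the image $\Psi_\theta\#\gamma$ of a fixed law $\gamma$, typically $\gamma=\mathcal N(0,I_d)$ with $\Psi_\theta(z)=m+g(\rho)z$. With $\langle f,\nu\rangle=\int f\,\di\nu$, we put
$$
\phi(\theta,z,x)=s(\Psi_\theta(z),x),\qquad h(\theta,x)=\langle\phi(\theta,\cdot,x),\gamma\rangle .
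$$

\noindent\textbf{Prior and objective}. The prior $P_0^1$ of each weight is $\mathcal N(m_0,\sigma_0^2I_d)$, with $\sigma_0>0$. We abbreviate the KL divergence of one neuron by
$$
K(\theta):=\mathscr D_{\rm KL}(q^1_\theta|P_0^1)=\frac{|m-m_0|^2}{2\sigma_0^2}+\frac d2\Big(\frac{g(\rho)^2}{\sigma_0^2}-1\Big)+\frac d2\log\frac{\sigma_0^2}{g(\rho)^2}.
$$
For the square loss, the regularized ELBO at a data point $(x,y)$ is
$$
-\frac12\int\Big|y-\frac1N\sum_{i=1}^N\phi(\theta^i,z^i,x)\Big|^2\gamma(\di z^1)\cdots\gamma(\di z^N)-\frac1N\sum_{i=1}^NK(\theta^i).
$$

\subsection{A common form for the three SGD schemes}

Fix a learning rate $\eta>0$ and data $(x_k,y_k)_{k\ge0}$. All gradients are taken in $\theta$. Each of the three algorithms reads
\begin{equation}\label{eq.sgd}
\theta^i_{k+1}=\theta^i_k-\frac{\eta}{N^2}\sum_{j=1}^NG^{ij}_k-\frac\eta N\nabla K(\theta^i_k),\qquad k\ge0,\quad 1\le i\le N,
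\end{equation}
for a suitable choice of $G^{ij}_k$.

\medskip\noindent\textbf{Idealized SGD}. The integrals against $\gamma$ are exact:
\begin{align*}
G^{ij}_k&=\big(h(\theta^j_k,x_k)-y_k\big)\big\langle\nabla\phi(\theta^i_k,\cdot,x_k),\gamma\big\rangle\qquad(j\ne i),\\
G^{ii}_k&=\big\langle(\phi(\theta^i_k,\cdot,x_k)-y_k)\nabla\phi(\theta^i_k,\cdot,x_k),\gamma\big\rangle .
\end{align*}
\textbf{\emph{Bayes-by-Backprop} SGD}. For a fixed integer $B\ge1$, step $k$ draws samples $\mathsf Z_k=(\mathsf Z_k^{j,\ell})_{j\le N,\,\ell\le B}$ and uses
$$
G^{ij}_k=\frac1B\sum_{\ell=1}^B\big(\phi(\theta^j_k,\mathsf Z^{j,\ell}_k,x_k)-y_k\big)\nabla\phi(\theta^i_k,\mathsf Z^{i,\ell}_k,x_k).
$$
\textbf{\emph{Minimal-VI} SGD}. Step $k$ draws two samples $\mathsf Z_k=(\mathsf Z^1_k,\mathsf Z^2_k)$, shared by all neurons, and uses
$$
G^{ij}_k=\big(\phi(\theta^j_k,\mathsf Z^1_k,x_k)-y_k\big)\nabla\phi(\theta^i_k,\mathsf Z^2_k,x_k).
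$$

\section{Law of large numbers for the three SGD schemes}
\label{sec:lln}

\textbf{Assumptions and notations}. For $p\ge1$, $\mathcal P_p$ is the set of probability measures on $\R^{d+1}$ with a finite moment of order $p$, equipped with the Wasserstein distance $\W_p$. The letters $\mathcal C$ and $\mathcal D$ denote spaces of continuous and of c\`adl\`ag paths, the latter with the Skorohod topology. A function is in $\mathcal C_b^\infty$ if it is smooth and bounded together with each of its derivatives. Let $\mathcal F_k^N$ be the $\sigma$-algebra generated by $(\theta^i_0)_{i\le N}$ and $(x_q,y_q,\mathsf Z_q)_{q<k}$, with no $\mathsf Z_q$ in the idealized case. The hypotheses are those of \cite{lln}, whose \textbf{A5} and \textbf{A6} we merge.
\begin{enumerate}
\item[\textbf{A1}.] The law $\gamma$ has a density, each $\Psi_\theta$ is a $\mathcal C^1$-diffeomorphism of $\R^d$, and $\Psi_\theta(z)$ is smooth in $\theta$. There is a function $\mathfrak b\ge0$, with $\langle\mathfrak b^q,\gamma\rangle<\infty$ for all $q\ge1$, such that every $\theta$-derivative of order $|\alpha|\ge1$ satisfies $|\partial_\alpha\Psi_\theta(z)|\le C_\alpha\mathfrak b(z)$.
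\item[\textbf{A2}.] The data are i.i.d.\ with law $\pi$ on the compact set $\mathsf X\times\mathsf Y$, and $(x_k,y_k)$ is independent of $\mathcal F^N_k$.
\item[\textbf{A3}.] $s\in\mathcal C_b^\infty(\R^d\times\mathsf X)$.
\item[\textbf{A4}.] The $\theta^i_0$ are i.i.d.\ with a law $\mu_0$ whose support $S$ is compact.
\item[\textbf{A5}.] In the last two schemes, the samples are i.i.d.\ with law $\gamma$ and independent of the data, and $(x_k,y_k,\mathsf Z_k)$ is independent of $\mathcal F^N_k$.
\end{enumerate}

\noindent\textbf{The limit equation and the result}. The scaled empirical measure of the parameters is
$$
\mu^N_t=\frac1N\sum_{i=1}^N\delta_{\theta^i_{\lfloor Nt\rfloor}},\qquad t\ge0.
$$
A path of measures $\m$ solves the limit equation if, at all times $t$ and for all $f\in\mathcal C_b^\infty(\R^{d+1})$,
\begin{align}
\langle f,\m_t\rangle-\langle f,\mu_0\rangle={}&-\eta\int_0^t\!\int_{\mathsf X\times\mathsf Y}\big\langle\phi(\cdot,\cdot,x)-y,\m_r\otimes\gamma\big\rangle\big\langle\nabla f\cdot\nabla\phi(\cdot,\cdot,x),\m_r\otimes\gamma\big\rangle\,\pi(\di x,\di y)\,\di r\nonumber\\
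&-\eta\int_0^t\langle\nabla f\cdot\nabla K,\m_r\rangle\,\di r.\label{eq.limit}
\end{align}

\begin{theorem}\label{thm}
Under {\rm\textbf{A1}--\textbf{A5}}, the following holds.
\begin{enumerate}
\item Equation \eqref{eq.limit} has a solution $\bar\mu$ which lies in $\mathcal C(\R_+,\mathcal P_p)$ for every $p\ge1$. It is the only solution in $\mathcal C([0,T],\mathcal P_1)$ for every $T>0$, and hence the only one in $\mathcal C(\R_+,\mathcal P_1)$.
\item For each of the three schemes and all $p\ge1$ and $T>0$, there is $C>0$ such that for all $N\ge1$,
\begin{equation}\label{eq.main}
\E\Big[\sup_{t\le T}\W_p(\mu^N_t,\bar\mu_t)^p\Big]\le C\Big(\E\big[\W_p(\mu^N_0,\mu_0)^p\big]+\frac1{\sqrt N}\Big).
\end{equation}
The right-hand side tends to $0$, and $\mu^N\to\bar\mu$ in probability in $\mathcal D(\R_+,\mathcal P_p)$.
\end{enumerate}
\end{theorem}

The theorems in Sections 4 and 5 of \cite{lln} are the case $p=\gamma_0>1+\frac{d+1}2$. Appendix~\ref{app.thm} proves Theorem~\ref{thm} in three steps. In Section~\ref{sec.pre}, we write each neuron as an Euler scheme for a Lipschitz field, with a single error term. In Section~\ref{sec.wp}, we identify \eqref{eq.limit} with a Lipschitz ODE. In Section~\ref{sec.conv}, we subtract the two equations along a coupling of $\mu_0^N$ and $\mu_0$.

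\cite{lln} expand $\langle f,\mu^N_t\rangle$ for test functions $f$, whereas we estimate the parameters themselves. This removes the Taylor expansion and its five error terms, the moment bounds, the tightness criteria, the weighted Sobolev spaces, and the identification and time continuity of limit points. Their uniqueness proof quotes a representation theorem and Wasserstein estimates for nonlocal equations. Ours is the differentiation of one scalar function.

The proof is also lighter than an adaptation of the synchronous coupling would be. That method needs well-posedness of the limit, a martingale bound and Gronwall's lemma, as we do. In addition it introduces $N$ independent nonlinear particles, and must control their sampling error along the trajectory, both in the drift and, uniformly in time, in $\W_p$. Here there is no intermediate system, and the independence of the initial parameters is used only at $t=0$. Nor do we need concentration inequalities, or the sub-Gaussian or bounded gradients assumed by \cite{mei18} and \cite{gns}.

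\medskip\noindent\textbf{Rate of convergence}. For a compactly supported $\mu_0$ and $p>\frac{d+1}2$, \citet[Theorem 1]{fg} give $\E[\W_p(\mu_0^N,\mu_0)^p]\le CN^{-1/2}$. The left-hand side of \eqref{eq.main} is therefore $O(N^{-1/2})$ for every order $\gamma_0$ above. This rate is attained when $\mu_0=\frac12(\delta_a+\delta_{a'})$ with $a\neq a'$, since then $\W_p(\mu_0^N,\mu_0)^p=|a-a'|^p\,|\mu_0^N(\{a\})-\frac12|$. The proof of Theorem~\ref{thm} does not use this remark.

\section{LLN on a compact set for the idealized SGD}
\label{sec:ideal}

For the idealized scheme, Section 3 of \cite{lln} states the LLN on a ball $\Theta_T$ of radius $Ce^{C(2+T)T}$ containing the iterates. The set $\mathcal P(\Theta_T)$ of probability measures on this ball carries the weak topology. That formulation follows from Theorem~\ref{thm}, as we check in Appendix~\ref{app.cor}.

\begin{corollary}\label{cor}
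Consider the idealized SGD under {\rm\textbf{A1}--\textbf{A4}}. There is $c>0$ such that a.s.\ $|\theta^i_k|\le ce^{cT}$ for all $T>0$, $N\ge1$, $i\le N$ and $k\le NT$. Fix $T>0$, and let $\Theta_T$ be any closed ball which a.s.\ contains all these iterates. Then $\bar\mu$ is the unique solution in $\mathcal C([0,T],\mathcal P(\Theta_T))$ of \eqref{eq.limit} with test functions $f\in\mathcal C^\infty(\Theta_T)$, and $\mu^N\to\bar\mu$ in probability in $\mathcal D([0,T],\mathcal P(\Theta_T))$.
\end{corollary}

In particular, the limit depends neither on the horizon $T$ nor on the scheme.

\section{Conclusion}

The proof uses only two properties of the terms $G^{ij}_k$: their moments are bounded, and for $j\ne i$ their conditional mean is the same function of $(\theta^i_k,\theta^j_k)$ in all three schemes. Correlations between the noises of different neurons play no role. This explains why \emph{Minimal-VI} can share two samples across the whole network and keep the same limit. These correlations do matter for the fluctuations \citep{clt}, which we have not addressed.

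\appendix

\section{Proof of Theorem \ref{thm}}
\label{app.thm}

Fix $p\ge1$ and $T>0$. Constants $C$ may change from line to line and never depend on $N$, $i$, $j$ or $k$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable.

\subsection{Pre-limit equation and its error term}
\label{sec.pre}

Define
$$
H(\theta,a)=\int_{\mathsf X\times\mathsf Y}(h(a,x)-y)\,\nabla h(\theta,x)\,\pi(\di x,\di y),\qquad
\vv[\mu](\theta)=-\eta\langle H(\theta,\cdot),\mu\rangle-\eta\nabla K(\theta).
$$

\begin{lemma}[Lipschitz field]\label{le.lip}
The kernel $H$ is in $\mathcal C_b^\infty$, and $\nabla K$ is smooth and Lipschitz. There is $L>0$ such that
\begin{equation}\label{eq.lip}
|\vv[\mu](\theta)-\vv[\nu](\theta')|\le L\big(|\theta-\theta'|+\W_1(\mu,\nu)\big),\qquad \theta,\theta'\in\R^{d+1},\quad\mu,\nu\in\mathcal P_1.
\end{equation}
\end{lemma}

\begin{proof}
By \textbf{A1}, \textbf{A3} and the chain rule, every $\theta$-derivative of $\phi$, of order $|\alpha|\ge0$, satisfies
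\begin{equation}\label{eq.phi}
|\partial_\alpha\phi(\theta,z,x)|\le C_\alpha(1+\mathfrak b(z))^{|\alpha|}.
\end{equation}
The right-hand side is $\gamma$-integrable. Hence $\partial_\alpha h=\langle\partial_\alpha\phi,\gamma\rangle$ is bounded in $(\theta,x)$, and $H\in\mathcal C_b^\infty$ because $\mathsf Y$ is bounded. The Hessian of $K$ is diagonal, with entries $\sigma_0^{-2}$ and
$$
\partial_\rho^2K=\frac d{\sigma_0^2}\big((g')^2+gg''\big)+d\Big(\frac{(g')^2}{g^2}-\frac{g''}g\Big).
$$
It is bounded, since $0<g'=1-e^{-g}\le\min(1,g)$ and $0<g''=g'e^{-g}\le\min(g,1/g)$. To get \eqref{eq.lip}, integrate $|H(\theta,a)-H(\theta',a')|\le C(|\theta-\theta'|+|a-a'|)$ against an optimal coupling of $\mu$ and $\nu$.
\end{proof}

Set
$$
\xi^i_k=\frac\eta N\sum_{j=1}^N\big(H(\theta^i_k,\theta^j_k)-G^{ij}_k\big),\qquad
R^i=\sup_{t\le T}\Big|\frac1N\sum_{k<\lfloor Nt\rfloor}\xi^i_k\Big|.
$$
Note that $K$ does not appear in $\xi^i_k$. The recursion \eqref{eq.sgd} is $\theta^i_{k+1}-\theta^i_k=\frac1N\vv[\mu^N_{k/N}](\theta^i_k)+\frac1N\xi^i_k$. Summing over $k$ gives the pre-limit equation
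\begin{equation}\label{eq.pre}
\theta^i_{\lfloor Nt\rfloor}=\theta^i_0+\int_0^{\lfloor Nt\rfloor/N}\vv[\mu^N_r](\theta^i_{\lfloor Nr\rfloor})\,\di r+\frac1N\sum_{k<\lfloor Nt\rfloor}\xi^i_k .
\end{equation}

\begin{lemma}[Error term]\label{le.noise}
For each of the three schemes, $\E[(R^i)^p]\le C/\sqrt N$.
\end{lemma}

\begin{proof}
In $G^{ij}_k$, the residuals $\phi-y_k$ and $h-y_k$ are bounded, and $|\nabla\phi(\theta,z,x)|\le C(1+\mathfrak b(z))$ by \eqref{eq.phi}. The variable $z$ is either integrated against $\gamma$ or sampled from $\gamma$. By \textbf{A1}, for every $q\ge1$ there is thus $C_q$ such that $\eta\|H(\theta^i_k,\theta^j_k)-G^{ij}_k\|_q\le C_q$. Consequently,
\begin{equation}\label{eq.mom}
\|\xi^i_k\|_q\le C_q\qquad\text{and}\qquad\|R^i\|_q\le TC_q .
\end{equation}

Let $j\ne i$. In each product appearing in $G^{ij}_k$, the two factors use distinct samples, or none. By \textbf{A2} and \textbf{A5}, these samples, the data point $(x_k,y_k)$ and $\mathcal F^N_k$ are mutually independent. As $\theta^i_k$ and $\theta^j_k$ are $\mathcal F^N_k$-measurable,
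$$
\E[G^{ij}_k\,|\,\mathcal F^N_k]=H(\theta^i_k,\theta^j_k).
$$
So only the term $j=i$ contributes to $\beta^i_k:=\E[\xi^i_k|\mathcal F^N_k]$, and $\|\beta^i_k\|_2\le C_2/N$.

The variables $\xi^i_k-\beta^i_k$ are martingale increments, hence orthogonal, and have $L^2$ norm at most $C_2$. Doob's inequality, $\|\max_{k\le l}|M_k|\|_2\le2\|M_l\|_2$ for a martingale $M$, yields
$$
\|R^i\|_2\le\frac{2C_2\sqrt{NT}}N+\frac{TC_2}N\le\frac C{\sqrt N}.
$$
Finally $\E[(R^i)^p]\le\|R^i\|_2\,\|(R^i)^{p-1}\|_2$, and the last factor is bounded by \eqref{eq.mom}.
\end{proof}

\subsection{Existence and uniqueness for the limit equation}
\label{sec.wp}

We prove Item 1 of Theorem~\ref{thm}. By Fubini's theorem, \eqref{eq.limit} is the same as
\begin{equation}\label{eq.weak}
\langle f,\m_t\rangle=\langle f,\mu_0\rangle+\int_0^t\big\langle\nabla f\cdot\vv[\m_r],\m_r\big\rangle\,\di r .
\end{equation}

\noindent\textbf{Existence}. Let $\mathcal E$ be the Banach space of continuous maps from $S$ to $\R^{d+1}$, with the supremum norm. For $U,V\in\mathcal E$ we have $\W_1(U\#\mu_0,V\#\mu_0)\le\W_p(U\#\mu_0,V\#\mu_0)\le\|U-V\|_\infty$. By \eqref{eq.lip}, the map $U\mapsto\vv[U\#\mu_0]\circ U$ is then $2L$-Lipschitz from $\mathcal E$ to itself. By the Cauchy-Lipschitz theorem, the equation
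\begin{equation}\label{eq.ode}
U_t(a)=a+\int_0^t\vv[U_r\#\mu_0](U_r(a))\,\di r,\qquad a\in S,
\end{equation}
has a solution $U\in\mathcal C^1(\R_+,\mathcal E)$, which is its only solution in $\mathcal C([0,T],\mathcal E)$. Put
$$
\bar\mu_t=U_t\#\mu_0 .
$$
This path does not depend on $p$ or $T$, and it belongs to $\mathcal C(\R_+,\mathcal P_p)$. Applying the chain rule to $t\mapsto f(U_t(a))$ and integrating against $\mu_0(\di a)$ shows that $\bar\mu$ satisfies \eqref{eq.weak}.

\medskip\noindent\textbf{Uniqueness}. Let $\m\in\mathcal C([0,T],\mathcal P_1)$ satisfy \eqref{eq.weak}, so that $\m_0=\mu_0$, and put $u_t=\vv[\m_t]$. By Lemma~\ref{le.lip}, $u_t$ is $L$-Lipschitz, and $u$ and all its $\theta$-derivatives are continuous in $(t,\theta)$. The flow of such a field, defined by $\partial_t\Phi_t=u_t\circ\Phi_t$ and $\Phi_0=\mathrm{id}$, consists of smooth diffeomorphisms of $\R^{d+1}$, and both $\Phi_t(\theta)$ and $\Phi_t^{-1}(\theta)$ are $\mathcal C^1$ in $(t,\theta)$ \citep[Chapter V]{hartman}.

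Take $f\in\mathcal C_c^\infty(\R^{d+1})$. The functions $f_t=f\circ\Phi_t^{-1}$, $t\le T$, are smooth and supported in one compact set. Differentiating $f_t\circ\Phi_t=f$ gives $\partial_tf_t+\nabla f_t\cdot u_t=0$. By \eqref{eq.weak} for the fixed test function $f_t$, we have for $t,t+\varepsilon\in[0,T]$,
$$
\langle f_{t+\varepsilon},\m_{t+\varepsilon}\rangle-\langle f_t,\m_t\rangle
=\int_t^{t+\varepsilon}\Big(\langle\partial_rf_r,\m_{t+\varepsilon}\rangle+\langle\nabla f_t\cdot u_r,\m_r\rangle\Big)\di r .
$$
The maps $r\mapsto\partial_rf_r$ and $r\mapsto\nabla f_t\cdot u_r$ are continuous for the supremum norm, and $\m$ is weakly continuous. As $\varepsilon\to0$, the integrand therefore tends uniformly to $\langle\partial_tf_t+\nabla f_t\cdot u_t,\m_t\rangle=0$. Thus $t\mapsto\langle f_t,\m_t\rangle$ has zero derivative, and $\langle f\circ\Phi_t^{-1},\m_t\rangle=\langle f,\mu_0\rangle$.

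Since $f$ is arbitrary, $\m_t=\Phi_t\#\mu_0$. The continuous path $t\mapsto\Phi_t|_S\in\mathcal E$ then solves \eqref{eq.ode}. It is therefore equal to $U$, and $\m=\bar\mu$ on $[0,T]$. \qed

\subsection{Convergence to the limit and end of the proof of Theorem \ref{thm}}
\label{sec.conv}

Let $\kappa=\max_{t\le T}\|\partial_tU_t\|_\infty$, a finite deterministic constant.

\begin{proposition}[Pathwise estimate]\label{pr.stab}
For every $N\ge1$ and every realization of \eqref{eq.sgd},
\begin{equation}\label{eq.stab}
\sup_{t\le T}\W_p(\mu^N_t,\bar\mu_t)\le e^{2LT}\Big[\W_p(\mu^N_0,\mu_0)+\Big(\frac1N\sum_{i=1}^N(R^i)^p\Big)^{1/p}+\frac\kappa N\Big].
\end{equation}
\end{proposition}

\begin{proof}
Fix the realization and a $\W_p$-optimal coupling of $\mu^N_0$ and $\mu_0$. Choose $i$ uniformly in $\{1,\dots,N\}$, and then $a\in S$ from the conditional law of the second coordinate of this coupling given that the first equals $\theta^i_0$. Let $\lambda$ be the law of $(i,a)$. Under $\lambda$, the pair $(\theta^i_{\lfloor Nt\rfloor},U_t(a))$ is a coupling of $\mu^N_t$ and $\bar\mu_t$ for every $t$, and it is the optimal one for $t=0$. Hence the function
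$$
\Delta(t)=\Big(\int\big|\theta^i_{\lfloor Nt\rfloor}-U_t(a)\big|^p\,\lambda(\di i,\di a)\Big)^{1/p}
$$
satisfies $\W_1(\mu^N_t,\bar\mu_t)\le\W_p(\mu^N_t,\bar\mu_t)\le\Delta(t)$ and $\Delta(0)=\W_p(\mu^N_0,\mu_0)$. It is bounded on $[0,T]$, because only finitely many iterates are involved.

Subtract \eqref{eq.ode} from \eqref{eq.pre}. The part of the integral in \eqref{eq.ode} between $\lfloor Nt\rfloor/N$ and $t$ has norm at most $\kappa/N$. By \eqref{eq.lip}, for $t\le T$,
$$
\big|\theta^i_{\lfloor Nt\rfloor}-U_t(a)\big|\le|\theta^i_0-a|+R^i+\frac\kappa N+L\int_0^t\Big(\big|\theta^i_{\lfloor Nr\rfloor}-U_r(a)\big|+\Delta(r)\Big)\di r .
$$
Taking $L^p(\lambda)$ norms and using Minkowski's inequality,
$$
\Delta(t)\le\Delta(0)+\Big(\frac1N\sum_{i=1}^N(R^i)^p\Big)^{1/p}+\frac\kappa N+2L\int_0^t\Delta(r)\,\di r .
$$
Gronwall's lemma gives \eqref{eq.stab}.
\end{proof}

\begin{proof}[Proof of Item 2 of Theorem \ref{thm}]
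The coupling $\lambda$ does not appear in \eqref{eq.stab}, so it need not be chosen measurably. Raise \eqref{eq.stab} to the power $p$, take expectations and apply Lemma~\ref{le.noise}. This proves \eqref{eq.main}.

For the initial term, split $S$ into Borel sets $S_1,\dots,S_J$ of diameter at most $\varepsilon$. Couple $\mu^N_0$ and $\mu_0$ by matching as much mass as possible inside each $S_l$. The remaining mass is at most $\sum_l|\mu^N_0(S_l)-\mu_0(S_l)|$. By \textbf{A4}, $\mu^N_0(S_l)$ has mean $\mu_0(S_l)$ and variance at most $1/N$, so
$$
\E\big[\W_p(\mu^N_0,\mu_0)^p\big]\le\varepsilon^p+(\operatorname{diam}S)^p\,\frac J{\sqrt N}.
$$
Letting $N\to\infty$ and then $\varepsilon\to0$ shows that the right-hand side of \eqref{eq.main} tends to $0$.

Finally, taking the identity as time change, the usual Skorohod distance between $\mu^N$ and $\bar\mu$ in $\mathcal D(\R_+,\mathcal P_p)$ \citep[Chapter 3, Section 5]{ek} is at most $\sup_{t\le T}\W_p(\mu^N_t,\bar\mu_t)+e^{-T}$. As $T$ is arbitrary, it tends to $0$ in probability.
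\end{proof}

\section{Proof of Corollary \ref{cor}}
\label{app.cor}

In the idealized scheme, $|G^{ij}_k|\le C$ by \eqref{eq.phi}. Since $\nabla K$ is Lipschitz, \eqref{eq.sgd} gives
$$
1+|\theta^i_{k+1}|\le(1+c/N)(1+|\theta^i_k|),
$$
with $c$ independent of $T$. Enlarge $c$ so that $1+|a|\le c$ on $S$. Then a.s.\ $|\theta^i_k|\le ce^{cT}$ for all $k\le NT$.

Let $t\le T$. As $\mu^N_t$ is a.s.\ carried by $\Theta_T$, we have $\langle\operatorname{dist}(\cdot,\Theta_T),\bar\mu_t\rangle\le\E[\W_1(\mu^N_t,\bar\mu_t)]\to0$. So $U_t(a)\in\Theta_T$ for $\mu_0$-almost every $a$, and by continuity for every $a\in S$. Thus $\bar\mu_t\in\mathcal P(\Theta_T)$, and the chain rule used in Section~\ref{sec.wp} gives \eqref{eq.limit} for all $f\in\mathcal C^\infty(\Theta_T)$.

On $\mathcal P(\Theta_T)$, the distance $\W_1$ metrizes weak convergence. Also, functions in $\mathcal C_b^\infty(\R^{d+1})$ restrict to functions in $\mathcal C^\infty(\Theta_T)$. Any solution in the sense of the corollary is therefore a solution in $\mathcal C([0,T],\mathcal P_1)$, and equals $\bar\mu$ by Item 1 of Theorem~\ref{thm}. The convergence follows from Item 2 with $p=1$, because the Skorohod distance on $[0,T]$ is at most the uniform distance. \qed

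\end{document}
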